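# The K-Partitioning Problem: A Short Proof for the Sub-Representative Facets

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the $K$-partitioning problem, the $n$ nodes of an edge-weighted complete graph must be split into exactly $K$ clusters of least total internal weight. Alès and Knippel strengthened their extended formulation of this problem with one *sub-representative inequality* for each pair of nodes $i<j$. For $3\le K\le n-2$, they showed that this inequality defines a facet exactly when $i=2$, or when $i\ge3$ and $K\le n-3$.

We give a shorter, self-contained proof of this characterization. Two elementary transformations eliminate the coefficients of all edges incident to node $i$. Once this node is deleted, the inequality no longer restricts the partitions, and the remaining coefficients can be treated together.

**Keywords:** graph partitioning, polyhedral combinatorics, facet, representative variables, extended formulation

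## 1 Introduction

Let $G=(V,E)$ be the complete graph on $V=\{1,\dots,n\}$, with a weight on each edge. A *$K$-partition* divides the nodes into $K$ non-empty sets, called *clusters*. The $K$-partitioning problem asks for a $K$-partition in which the edges inside the clusters have minimum total weight.

Grötschel and Wakabayashi [6] study the polytope given by edge variables when the number of clusters is free. Campêlo, Campos and Corrêa [5] use representative nodes to remove symmetry in graph coloring. Alès, Knippel and Pauchet [3] combine edge and representative variables to fix the number of clusters. Alès and Knippel [1,2] extend that formulation with variables recording which node represents which. In [2] they present the sub-representative inequalities as a new family of facets. Their Theorem 3.9 determines, for $3\le K\le n-2$, exactly which members of the family are facet-defining.

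Our purpose is to simplify the proof of that theorem. The only earlier proof we know is the one in [2]. It obtains the dimension of the polytope from two transformations of partitions. It then applies eleven transformations to determine, class by class, the coefficients of a hyperplane containing the face. We show that the first two transformations, together with a few direct evaluations, are enough. The reason is that, for $i\ge2$, *every* $K$-partition of $V\setminus\{i\}$ extends to a partition on the face without any change of representatives.

The two transformations are taken from [2, Theorem 3.3]. We state their effect for a single pair of nodes and prove it in full. The device of adding a non-representative node in order to reuse a dimension argument appears in [3, proof of Theorem 4.2], for the non-negativity of the representative variables. Passing between graphs of different orders is also the subject of the lifting theorems of Bandelt et al. [4]. No result of these papers is assumed in our proofs.

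Section 2 defines the polytope and the coordinates we use. Section 3 contains the proof, followed by two short applications which are not needed for it.

## 2 Formulation

The *representative* of a cluster is its smallest node. The extended formulation of [2] describes a partition by the following binary variables, where $ab$ and $ba$ denote the same edge:

- $r_a=1$ if and only if $a$ is a representative;
- $x_{ab}=1$ if and only if $a$ and $b$ share a cluster;
- $\tilde x_{ab}=1$ if and only if $a$ and $b$ share a cluster and one of them is its representative.

We replace $x_{ab}$ by
$$y_{ab}=x_{ab}-\tilde x_{ab},$$
which equals 1 exactly when $a$ and $b$ share a cluster and neither is its representative. We always have $y_{1b}=0$ and $r_b=1-\sum_{a<b}\tilde x_{ab}$. As coordinates we therefore keep all the $\tilde x_{ab}$, and the $y_{ab}$ with $a,b\ne1$. Their number is
$$d=\binom n2+\binom{n-1}2=(n-1)^2.$$
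Let $P_K\subset\mathbb R^d$ be the convex hull of the vectors of the $K$-partitions of $V$. The linear form
$$t=\sum_{ab\in E}\tilde x_{ab}$$
counts the nodes which are not representatives, so $t=n-K$ on $P_K$.

The polytope $P_{ext}$ of [2] has as coordinates all the $x_{ab}$, and the $\tilde x_{ab}$ other than $\tilde x_{1b}$ and $\tilde x_{23}$. These coordinates and ours determine each other through $x_{ab}=\tilde x_{ab}+y_{ab}$, $y_{1b}=0$ and $t=n-K$. Thus $P_K$ and $P_{ext}$ are affinely isomorphic, and the same inequalities define their facets.

## 3 Polyhedral results

### 3.1 Notations

We identify a partition with its vector. We also consider partitions of a subset $W\subseteq V$ containing node 1. In that case the variables of the edges not contained in $W$ are set to 0. A cluster is *non-trivial* if it has at least two nodes.

Dimensions are computed in the usual way: a non-empty polytope in $\mathbb R^d$ has dimension $d-k$, where $k$ is the dimension of the space of linear forms that are constant on it. We write a linear form as
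$$f=\sum_{ab\in E}p_{ab}\,\tilde x_{ab}+\sum_{ab\in E,\ a,b\ne1}q_{ab}\,y_{ab}.$$
Its value on a partition is a sum over the clusters. A single node contributes 0, a cluster $\{a,b\}$ contributes $p_{ab}$, and a cluster $\{h,a,b\}$ with representative $h$ contributes $p_{ha}+p_{hb}+q_{ab}$.

**Transformations**

**Lemma 3.1** *Let $1\in W\subseteq V$ and $3\le K\le|W|-2$, and let $b,c$ be distinct nodes of $W\setminus\{1\}$. Suppose that $f$ is constant on the $K$-partitions of $W$ in which the cluster of $c$ is $\{c\}$ or $\{b,c\}$. Then*
$$p_{ab}=p_{bc}\quad\forall a\in W\setminus\{b,c\},\qquad\qquad q_{ab}=0\quad\forall a\in W\setminus\{1,b,c\}.$$

**Proof.** We move $b$ to the cluster $\{c\}$ in the two ways shown in Table 1.

| Condition | Before | After | Result |
|---|---|---|---|
| $a\in W\setminus\{b,c\}$ | $\{a,b\},\{c\}$ | $\{a\},\{b,c\}$ | $p_{ab}=p_{bc}$ |
| $a\in W\setminus\{1,b,c\}$ | $\{1,a,b\},\{c\}$ | $\{1,a\},\{b,c\}$ | $p_{1b}+q_{ab}=p_{bc}$ |

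*Table 1. The two transformations.*

In each line at least $|W|-4\ge K-2\ge1$ nodes are unused. We split them into $K-2$ clusters, the same before and after the move. Equating the two values of $f$ gives the last column. The first line with $a=1$ gives $p_{1b}=p_{bc}$, so the second gives $q_{ab}=0$. □

### 3.2 Dimension of $P_K$

**Corollary 3.2** *Let $1\in W\subseteq V$ and $3\le K\le|W|-2$. If $f$ is constant on all $K$-partitions of $W$, then on the edges inside $W$ the coefficients $p_{ab}$ are all equal and the coefficients $q_{ab}$ are zero.*

**Proof.** Given distinct $a,b\in W\setminus\{1\}$, choose $c\in W\setminus\{1,a,b\}$. Lemma 3.1 gives $q_{ab}=0$ and $p_{ab}=p_{bc}=p_{1b}$. By symmetry $p_{ab}=p_{1a}$. Hence $p_{1a}=p_{ab}=p_{1b}$ for all such $a$ and $b$. □

For $W=V$, this says that the forms constant on $P_K$ are the multiples of $t$. Therefore
$$\dim P_K=d-1=n(n-2)\qquad\text{for }3\le K\le n-2,\tag{1}$$
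which is [2, Theorem 3.3(iii)].

### 3.3 The sub-representative inequalities

The sub-representative inequality of two nodes $i<j$ reads
$$x_{ij}\le\sum_{h=1}^{i}\tilde x_{hj}.\tag{2}$$
Its slack is the linear form
$$s=\sum_{h<i}\tilde x_{hj}-y_{ij}.$$
The sum equals 1 if the representative of $j$ is smaller than $i$, and 0 otherwise. The variable $y_{ij}$ equals 1 exactly when the sum equals 1 and $i$ lies in the cluster of $j$. So (2) is valid, and a partition is *tight*, meaning that $s=0$, if and only if
$$\text{the cluster of }j\text{ contains }i\text{ or contains no node smaller than }i.\tag{3}$$
Let $F_{i,j}$ be the face of $P_K$ on which $s=0$.

**Theorem 3.3** (Alès and Knippel [2, Theorem 3.9]) *Let $3\le K\le n-2$ and $1\le i<j\le n$. Then $F_{i,j}$ is a facet of $P_K$ exactly when both conditions below hold:*

*(i) $i\ge2$;*

*(ii) $K\le n-3$ or $i=2$.*

**Proof.** *Necessity.* If $i=1$, then $s=0$ identically and $F_{i,j}=P_K$.

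Suppose that $i\ge3$ and $K=n-2$, and let $F'$ be the face defined by $y_{2j}\ge0$. Exactly one $K$-partition lies outside $F'$, namely the one whose only non-trivial cluster is $\{1,2,j\}$. It is not tight, so $F_{i,j}\subseteq F'\subsetneq P_K$. The partition with non-trivial clusters $\{1,j\}$ and $\{2,i\}$ lies in $F'\setminus F_{i,j}$. Hence $F_{i,j}$ is not a facet.

*Sufficiency.* Assume (i) and (ii). The face is non-empty, since any partition having $\{j\}$ as a cluster is tight. The forms $s$ and $t$ are linearly independent and constant on it. By (1), it suffices to show that they span all forms constant on $F_{i,j}$.

Let $f$ be such a form. After subtracting multiples of $t$ and $s$, we may assume that $p_{ij}=q_{ij}=0$. Let $\delta$ be the value of $f$ on $F_{i,j}$. We prove that $f=0$.

**Step 1: $f$ involves no edge incident to $i$.** By (3), a partition is tight whenever the cluster of $j$ is $\{j\}$ or $\{i,j\}$. Since $p_{ij}=q_{ij}=0$, the claim follows from Lemma 3.1 applied to $V$ with $(b,c)=(i,j)$.

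**Step 2: $f=\delta$ on every $K$-partition of $W=V\setminus\{i\}$.** Take such a partition. If the cluster of $j$ contains a node smaller than $i$, add $i$ to this cluster. Otherwise, add $i$ to the cluster of node 1. By (3), the result is a tight $K$-partition of $V$. In both cases $i$ joins a smaller node, so the representatives stay the same. Only variables of edges incident to $i$ have changed, and by Step 1 the value of $f$ has not.

**Step 3: $f=0$.** If $K\le n-3$, then Corollary 3.2 applies to $W$. With Step 1 it gives
$$f=\gamma\sum_{ab\subseteq W}\tilde x_{ab}$$
for some scalar $\gamma$. Evaluating $f$ on a $K$-partition of $W$ gives $\delta=\gamma(n-1-K)$. A $K$-partition of $V$ having $\{i\}$ and $\{j\}$ as clusters is tight and gives $\delta=\gamma(n-K)$. Hence $\gamma=0$.

Otherwise $K=n-2$ and $i=2$. Each edge $ab\subseteq W$ is then the only non-trivial cluster of a $K$-partition of $W$, so $p_{ab}=\delta$ by Step 2. As $n\ge5$, there are distinct nodes $u,v\notin\{1,2,j\}$. The tight partition with non-trivial clusters $\{1,u\}$ and $\{v,j\}$ gives $2\delta=\delta$, so $\delta=0$. Finally, for distinct $a,b\ge3$, the partition whose only non-trivial cluster is $\{2,a,b\}$ is tight and gives $q_{ab}=0$. □

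### 3.4 The third linearization inequalities

Deleting $j$ instead of $i$ handles the constraints
$$x_{ij}+r_i-\tilde x_{ij}\le1\tag{4}$$
of the extended formulation. For $i\ge4$, the next statement is [2, Theorem 3.8].

**Theorem 3.4** *For $3\le K\le n-3$ and $2\le i<j\le n$, Inequality (4) defines a facet of $P_K$.*

**Proof.** The slack is $s'=\sum_{h<i}\tilde x_{hi}-y_{ij}$. It equals 0 if $i$ is a representative or shares a cluster with $j$, and 1 otherwise. Using $s'$ in place of $s$, it again suffices to show that a form $f$ which is constant on the face and has $p_{ij}=q_{ij}=0$ is zero.

By Lemma 3.1 with $(b,c)=(j,i)$, the form $f$ involves no edge incident to $j$. In any $K$-partition of $W=V\setminus\{j\}$, adding $j$ to the cluster of $i$ gives a point of the face and changes no representative. The face also contains the $K$-partitions having $\{i\}$ and $\{j\}$ as clusters. The first case of Step 3 therefore applies to this $W$ and gives $f=0$. □

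### 3.5 A variable number of clusters

For a non-empty set $\mathcal K\subseteq\{1,\dots,n\}$, let $P_{\mathcal K}$ be the convex hull of the polytopes $P_k$ with $k\in\mathcal K$. This includes the variants of [2, Section 3.8], where the number of clusters is bounded from above or from below.

**Corollary 3.5** *Let $i<j$. If some $K\in\mathcal K$ satisfies $3\le K\le n-2$ and Conditions (i) and (ii), then (2) defines a facet of $P_{\mathcal K}$.*

**Proof.** By Theorem 3.3 we may assume $|\mathcal K|\ge2$. A tight $k$-partition exists for every $k$: take $\{V\}$ if $k=1$, and make $\{j\}$ a cluster otherwise. So $t$ is constant neither on $P_{\mathcal K}$ nor on its face $s=0$.

A form constant on $P_{\mathcal K}$ is a multiple of $t$ by Corollary 3.2, hence zero. A form constant on the face is a combination of $s$ and $t$ by the proof of Theorem 3.3, hence a multiple of $s$. The polytope and the face thus have dimensions $d$ and $d-1$. □

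## 4 Conclusion

For $3\le K\le n-2$, one lemma on moving a single node yields the dimension of the extended polytope and eliminates node $i$ from the study of a sub-representative face with $i\ge2$. Every $K$-partition of the remaining nodes extends to that face. When $K\le n-3$, the facet question thus becomes the dimension question on $n-1$ nodes. When $K=n-2$, it is settled by partitions whose clusters have at most three nodes.
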